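\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{tcolorbox}
\usepackage{hyperref}

\tcbset{rounded corners, colback=white, boxrule=1.5pt, arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\BG}{\mathsf{BetOrGuess}}
\newcommand{\yes}{{\to}}
\newcommand{\no}{{\not\to}}
\newcommand{\optfull}{\mathsf{opt}_{\operatorname{full}}^{\operatorname{rand}}}
\newcommand{\optobl}{\mathsf{opt}_{\operatorname{bandit}}^{\operatorname{obl}}}
\newcommand{\optadap}{\mathsf{opt}_{\operatorname{bandit}}^{\operatorname{adap}}}

\begin{document}

\title{The Price of Bandit Feedback: A Short Proof}
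\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many more mistakes must an online learner make if it is told only whether its prediction was right? Filmus, Hanneke, Mehalel and Moran ['24] proved that with $k$ labels, the optimal randomized mistake bound grows by a factor of $O(k)$, even against an adaptive adversary.

We give a one-page proof of their theorem. The learner predicts any label that carries a $1/\sqrt{k}$ share of an exponential weight, and guesses uniformly at random if there is no such label. The analysis needs only the convexity of the exponential function. It applies in the full generality of the original theorem, and lowers the factor from $6k$ to $4k$.

With other weights, the same learner handles the agnostic setting without a doubling trick, and gives an efficient algorithm for prediction with expert advice whose mistake bound is optimal up to a constant. The latter answers a question of the same authors.
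\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We revisit online classification with $k$ labels in the mistake bound model. In each round a learner sees an instance and predicts its label. With \emph{full-information} feedback it is then shown the correct label. With \emph{bandit} feedback it is told only whether it was right. Our subject is the ratio between the optimal mistake bounds in these two games, known as the price of bandit feedback.

\subsection{Main question and results}

For a concept class $\cH$, write $\optfull(\cH)$ for the optimal expected number of mistakes with full information, in the realizable setting. Write $\optobl(\cH)$ and $\optadap(\cH)$ for its bandit counterparts against oblivious and adaptive adversaries. The same notation is used for \emph{pattern classes}, which include concept classes as a special case. Section~\ref{sec:prelim} has the definitions.

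For deterministic learners, the worst-case price of bandit feedback is $\Theta(k\log k)$ \cite{AL99,DH13,Lon20,Gen21}. Daniely and Helbertal \cite{DH13} conjectured that randomized learners pay only $O(k)$. Filmus, Hanneke, Mehalel and Moran \cite[Theorems~1.1 and~5.1]{FHMM24} proved this in the standard setting of one correct label per round. Their argument passes to a dual game, and their learner predicts by computing minimax values. This leads to the following question.

\begin{tcolorbox}
\begin{center}
Is there an elementary reason why randomization saves the factor $\log k$?
\end{center}
\end{tcolorbox}

We show that a threshold rule suffices, and obtain their theorem in the following form.

\begin{theorem}[The price of bandit feedback]\label{thm:main}
Let $k\ge 2$. Every pattern class $\cP$ with $k$ labels, and in particular every concept class, satisfies
\[
\optadap(\cP)\le 4k\cdot\optfull(\cP).
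\]
Conversely, there are concept classes $\cH$ with $k$ labels and arbitrarily large finite mistake bounds for which
\[
\optobl(\cH)\ge \frac k2\cdot\optfull(\cH).
\]
\end{theorem}

The factor obtained in \cite{FHMM24} is $6k$. Our contribution is the proof of the upper bound, which consists of Lemma~\ref{lem:bg} and Section~\ref{sec:upper} and relies on no outside result. The lower bound is from \cite{DH13}; we prove it in Section~\ref{sec:lower} to keep the paper self-contained.

\paragraph{The agnostic setting.}
Suppose that the best concept contradicts the feedback in $r^\star$ rounds, where $r^\star$ is unknown to the learner. A bound of $O(k(\optfull(\cH)+r^\star))$ is derived in \cite{FHMM24} by a doubling trick. In Section~\ref{sec:agnostic} we get it from a single run of our learner.

\subsection{Bounds for \emph{prediction with expert advice}}

In this problem $n$ experts each recommend a label in every round, and $r^\star$ is the number of rounds in which the best expert contradicts the bandit feedback. Given a promise that $r^\star\le r$, the optimal mistake bound against an adaptive adversary is at most $k\log_k n+2kr$, and this is tight up to a constant for $n\ge k$ \cite[Section~4]{FHMM24}. That bound is the core of the original proof of Theorem~\ref{thm:main}. Its authors ask whether an algorithm resembling weighted majority can attain it up to a constant \cite[Section~9.1]{FHMM24}. Our learner does so within a factor of $2$.

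\begin{theorem}[Expert advice]\label{thm:experts}
For $n$ experts and $k\ge2$ labels there is a weighted voting algorithm that, against any adaptive adversary, makes at most
\[
2k\left(\log_k n+\Ex[r^\star]\right)
\]
mistakes in expectation. It uses $O(n+k)$ arithmetic operations per round, and needs no knowledge of $r^\star$ or of the number of rounds.
\end{theorem}

The proof is in Section~\ref{sec:experts}. We do not use this theorem to prove Theorem~\ref{thm:main}.

\subsection{Technical overview}

Let $A$ be a full-information learner with mistake bound $d$. Give each sequence of examples $S$ the weight $k^{-2\M(A;S)}$, where $\M(A;S)$ is the expected number of mistakes of $A$ on $S$. Let $W$ be the total weight of the sequences that are consistent with the feedback we have recorded. Initially $W=1$, and realizability keeps $W\ge k^{-2d}$. A bound of $O(kd)$ therefore follows if $\ln W$ drops by about $(\ln k)/k$ per mistake.

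A mistake on the heaviest label lowers $\ln W$ by roughly that label's share of the weight. The share can be as small as about $1/k$, which is why deterministic learners lose a factor of $\log k$. But when all shares are small, finding the correct label removes almost all of the weight. So we distinguish two cases.
\begin{enumerate}
\item Some label has a share of at least $1/\sqrt k$. We \emph{bet} on it. A mistake lowers $\ln W$ by about $1/\sqrt k$, which is more than we need.
\item No label has such a share. We \emph{guess} uniformly at random. Whatever the adversary does, one guess in $k$ is right on average, and a right guess lowers $\ln W$ by at least $\frac12\ln k$.
\end{enumerate}

For comparison, the proof in \cite{FHMM24} has five steps. It replaces $A$ by a deterministic learner; reduces to an experts problem through a tree of copies of that learner; dualizes the experts game by the minimax theorem; bounds the dual value by induction on vectors of mistake budgets; and closes the induction by maximizing a polynomial of degree $k$. Here the formula for $W$ and one convexity inequality replace the first two steps. The two cases above replace the other three.

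\subsection{Related work}

We know of no earlier proof of the upper bound in Theorem~\ref{thm:main} besides that of \cite{FHMM24}. Our proof combines two known ideas, described next. What we add is the threshold $1/\sqrt k$ that makes them work together, and a form of the weights that accepts a randomized learner directly.

\subsubsection{Weighted copies of a learner}
Exponential weights, and the convexity inequality we use with them, go back to \cite{Vov90,LW94}. Auer and Long \cite{AL99} and Long \cite{Lon20} handle bandit feedback by a weighted vote among copies of a full-information learner, with each copy fed its own guesses for the hidden labels. Daniely and Helbertal \cite{DH13} maintain a collection of subclasses, in which a subclass of Littlestone dimension $L$ has weight $k^{2L}$. Our $W$ is a variant of these potentials. In particular, the base $k^2$ and the term $(k-1)/k^2$ in \eqref{eq:splitA} already appear in \cite{DH13}, and the same base is used in \cite{FHMM24}. More recently, splitting experts were used in \cite{BLMMN26} for equivalence queries with bandit feedback, a model in which the factor $\log k$ is necessary.

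\subsubsection{Betting and guessing}
The two modes of our learner, and its rule for when to update, are those of Beygelzimer, P\'al, Sz\"or\'enyi, Thiruvenkatachari, Wei and Zhang \cite[Algorithm~1]{BPSTWZ19}. They run one Perceptron per label, predict a label whose Perceptron is positive, and otherwise guess uniformly. Their analysis assumes that each label is linearly separated from all the others by a margin. In such a scheme a false negative costs about $k$ times as much as a false positive. Learning with unequal costs for the two kinds of error was studied by Littlestone and Long \cite{LL93}, and our low threshold is a trade-off of this kind.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{FHMM24}. Fix a domain $\cX$ and the label set $\cY=[k]$, where $k\ge2$. An \emph{example} is a pair in $\cX\times\cY$. We write $\circ$ for concatenation and $\emptyset$ for the empty sequence. A \emph{pattern class} $\cP$ is a nonempty set of finite sequences of examples that is closed under taking subsequences. A nonempty \emph{concept class} $\cH\subseteq\cY^\cX$ is identified with the pattern class of all sequences $(x_1,h(x_1)),\dots,(x_T,h(x_T))$ with $h\in\cH$.

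\paragraph{Full information.}
A learner $A$ maps any sequence of examples $S$ and any instance $x$ to a distribution $A(S,x)$ on $\cY$. Its expected number of mistakes on a sequence is given by $\M(A;\emptyset)=0$ and
\begin{equation}\label{eq:loss}
\M(A;S\circ(x,z))=\M(A;S)+1-A(S,x)_z .
\end{equation}
We set $\optfull(\cP)=\inf_A\sup_{S\in\cP}\M(A;S)$.

\paragraph{Bandit feedback.}
Round $t$ of the bandit game has three steps.
\begin{enumerate}
\item The adversary presents $x_t\in\cX$, and the learner announces a distribution on $\cY$.
\item Knowing this distribution and the whole past, the adversary picks a hidden label $y_t$, possibly at random.
\item The learner draws $\hat y_t$ from its distribution, using fresh randomness. It receives the triple $(x_t,\yes,\hat y_t)$ if $\hat y_t=y_t$. Otherwise it has made a mistake, and receives $(x_t,\no,\hat y_t)$.
\end{enumerate}
A \emph{feedback sequence} is any finite sequence of such triples, and $F_T$ denotes the one received in the first $T$ rounds. The only example that \emph{agrees} with $(x,\yes,y)$ is $(x,y)$. The examples that agree with $(x,\no,y)$ are those of the form $(x,z)$ with $z\ne y$. A sequence of examples $S$ is \emph{consistent} with a feedback sequence $F$, written $S\sim F$, if they have the same length and agree entry by entry. We call $F$ \emph{realizable} if $S\sim F$ for some $S\in\cP$. Since $\cP$ is closed under subsequences, every subsequence of a realizable feedback sequence is realizable.

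The quantity $\optadap(\cP)$ is the infimum over learners of the worst-case expected total number of mistakes, against adversaries for which every $F_T$ is realizable with probability~$1$. This is the \emph{weak realizability} of \cite{FHMM24}: the consistent pattern may be chosen in hindsight, and its labels need not be the hidden labels $y_t$. The quantity $\optobl(\cP)$ is defined in the same way, for adversaries that play a sequence $S\in\cP$ fixed in advance.

\section{Betting and guessing}\label{sec:bg}

A \emph{weight function} assigns a positive number $W(F)$ to each feedback sequence $F$, so that for all $F$, $x$ and $y$,
\begin{equation}\label{eq:split}
W\bigl(F\circ(x,\yes,y)\bigr)+W\bigl(F\circ(x,\no,y)\bigr)\le\Bigl(1+\frac1k\Bigr)W(F).
\end{equation}
Figure~\ref{fig:bg} turns any weight function into a bandit learner. The learner keeps a \emph{record} $R$ of its wrong bets and right guesses, and forgets all other rounds. Thus the record $R_T$ after $T$ rounds is a subsequence of $F_T$.

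\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\BG$\end{center}
\textbf{Input:} A weight function $W$.\\
\textbf{Initialize:} $R=\emptyset$.

\medskip
\textbf{For $t=1,2,\dots$}, receive $x_t$ and do one of the following.
\begin{description}
\item[Bet.] If some label $y$ has $W(R\circ(x_t,\yes,y))\ge W(R)/\sqrt k$, predict the least such $y$.\\
If the prediction is wrong, append $(x_t,\no,y)$ to $R$.
\item[Guess.] If there is no such label, predict a uniformly random $y\in\cY$.\\
If the prediction is right, append $(x_t,\yes,y)$ to $R$.
\end{description}
\end{tcolorbox}
\caption{The bandit learner associated with a weight function.}\label{fig:bg}
\end{figure}

\begin{lemma}\label{lem:bg}
For every weight function $W$, every adversary and every $T$, the expected number of mistakes of $\BG$ in the first $T$ rounds is at most
\[
2k\cdot\Ex\left[\log_k\frac{W(\emptyset)}{W(R_T)}\right].
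\]
\end{lemma}

\begin{proof}
Let $b$ count the wrong bets and $g$ the right guesses in these rounds. A right guess multiplies $W(R)$ by less than $k^{-1/2}$, since no label reached the threshold. By \eqref{eq:split}, a wrong bet multiplies $W(R)$ by at most
\[
1+\frac1k-\frac1{\sqrt k}\;=\;1-\frac{\sqrt k-1}{k}\;\le\;1-\frac{\ln\sqrt k}{k}\;\le\;k^{-1/(2k)},
\]
where both inequalities are instances of $1+u\le e^u$. No other round changes $R$. Hence in every run $W(R_T)\le k^{-b/(2k)-g/2}\,W(\emptyset)$, that is,
\begin{equation}\label{eq:count}
b+kg\le 2k\log_k\frac{W(\emptyset)}{W(R_T)}.
\end{equation}

Both the decision to guess in round $t$ and the label $y_t$ are fixed before $\hat y_t$ is drawn. Conditioned on everything up to that draw, a guess is right with probability $1/k$ and wrong with probability $(k-1)/k$. Summing over $t\le T$, the expected number of wrong guesses is $(k-1)\Ex[g]$. The expected number of mistakes is therefore $\Ex[b+(k-1)g]$, and \eqref{eq:count} completes the proof.
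\end{proof}

\section{The role of information}\label{sec:information}

We now prove the two parts of Theorem~\ref{thm:main}.

\subsection{The upper bound}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume that $\optfull(\cP)$ is finite. Let $A$ be a full-information learner with $d=\sup_{S\in\cP}\M(A;S)<\infty$, and define
\[
W_A(F)=\sum_{S\sim F}k^{-2\M(A;S)}.
\]
The sum ranges over all sequences consistent with $F$, whether or not they lie in $\cP$. It is finite and nonempty, and $W_A(\emptyset)=1$.

We check \eqref{eq:split}. By convexity, $k^{-2(1-a)}\le a+(1-a)/k^2$ for $a\in[0,1]$. Each example $(x,z)$ agrees with exactly one of $(x,\yes,y)$ and $(x,\no,y)$. So by \eqref{eq:loss}, and since $\sum_z A(S,x)_z=1$,
\begin{align}
W_A\bigl(F\circ(x,\yes,y)\bigr)+W_A\bigl(F\circ(x,\no,y)\bigr)
&=\sum_{S\sim F}k^{-2\M(A;S)}\sum_{z\in\cY}k^{-2(1-A(S,x)_z)}\notag\\
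&\le\Bigl(1+\frac{k-1}{k^2}\Bigr)W_A(F).\label{eq:splitA}
\end{align}
Thus $W_A$ is a weight function, and we run $\BG$ with it.

With probability $1$ the feedback $F_T$ is realizable, and then so is its subsequence $R_T$. Some $S\in\cP$ therefore appears in the sum $W_A(R_T)$, which gives $W_A(R_T)\ge k^{-2d}$. By Lemma~\ref{lem:bg}, the expected number of mistakes in $T$ rounds is at most $2k\cdot2d=4kd$. Let $T\to\infty$ and take the infimum over $A$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

The class and the adversary below are those of \cite{DH13}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For $m\ge1$, let $\cH$ consist of all functions from $[m]$ to $[k]$. A full-information learner can guess uniformly on each new instance and remember its label, so $\optfull(\cH)\le m(k-1)/k$. It suffices to show that $\optobl(\cH)\ge m(k-1)/2$.

Fix a bandit learner and draw $h\in\cH$ uniformly. For $i=1,\dots,m$ in turn, play a block of $k-1$ copies of $(i,h(i))$. Consider block $i$, and condition on the learner's randomness and on $h(1),\dots,h(i-1)$. This determines the predictions $z_1,\dots,z_{k-1}$ that the learner would make in the block if all the feedback in it were negative, while $h(i)$ remains uniform. The $j$th prediction of the block is wrong whenever $h(i)\notin\{z_1,\dots,z_j\}$, which has probability at least $1-j/k$. So each block contributes at least $\sum_{j=1}^{k-1}(1-j/k)=(k-1)/2$ mistakes in expectation. By averaging, some fixed $h$ forces at least $m(k-1)/2$ mistakes in expectation.
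\end{proof}

\section{Prediction with expert advice}\label{sec:experts}

Here an instance is the vector $x\in[k]^n$ of the experts' recommendations. Expert $i$ \emph{contradicts} a triple with instance $x$ if the example $(x,x(i))$ does not agree with it. Let $r_i(F)$ count the entries of $F$ that expert $i$ contradicts. For a game of $T$ rounds, $r^\star=\min_i r_i(F_T)$.

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
Let $W(F)=\sum_{i=1}^n k^{-r_i(F)}$. Each expert contradicts exactly one of $(x,\yes,y)$ and $(x,\no,y)$, so \eqref{eq:split} holds with equality. We have $W(\emptyset)=n$, and $W(R_T)\ge k^{-r^\star}$ because $R_T$ is a subsequence of $F_T$. Lemma~\ref{lem:bg} gives the mistake bound.

If the experts recommending $y$ hold a fraction $p$ of the weight $W(R)$, the condition for betting on $y$ is $p+(1-p)/k\ge1/\sqrt k$, or equivalently $p\ge1/(1+\sqrt k)$. So $\BG$ takes the following form.
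\begin{quote}
Give each expert weight $1$. In each round, bet on a label that receives at least a $1/(1+\sqrt k)$ fraction of the weighted vote, or guess uniformly if there is none. After a wrong bet or a right guess, divide by $k$ the weight of every expert that contradicts the feedback.
\end{quote}
Each round takes $O(n+k)$ arithmetic operations.
\end{proof}

\section{Prediction without prior knowledge}\label{sec:agnostic}

We return to a pattern class $\cP$ and drop the realizability assumption. For a game of $T$ rounds, let $r^\star$ be the least number of entries whose deletion makes $F_T$ realizable. For a concept class, this is the number of rounds in which the best concept contradicts the feedback.

\begin{proposition}\label{prop:agnostic}
Suppose that $\M(A;S)\le d$ for all $S\in\cP$. There is a bandit learner, depending only on $A$, that makes at most $4kd+6k\,\Ex[r^\star]$ mistakes in expectation, for every adversary and every $T$.
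\end{proposition}

As in the conversion strategies of \cite{CBFHW96,AL99}, we sum over all guesses as to which rounds are corrupted.

\begin{proof}
For $F$ of length $t$, let $F_I$ be its subsequence indexed by $I\subseteq[t]$, and define
\[
W(F)=\sum_{I\subseteq[t]}k^{-3(t-|I|)}\,W_A(F_I).
\]
When a triple is appended to $F$, the index sets that omit it contribute $k^{-3}W(F)$. Applying \eqref{eq:splitA} to the remaining index sets shows that the left side of \eqref{eq:split} is at most
\[
\Bigl(\frac2{k^3}+1+\frac{k-1}{k^2}\Bigr)W(F)\le\Bigl(1+\frac1k\Bigr)W(F).
\]
So $W$ is a weight function, with $W(\emptyset)=1$. Deleting at most $r^\star$ entries makes $R_T$ realizable, and hence $W(R_T)\ge k^{-3r^\star-2d}$. Now apply Lemma~\ref{lem:bg}.
\end{proof}

\section{Open questions and future work}

\paragraph{The best constant.}
By Theorem~\ref{thm:main}, the least $C$ such that $\optadap(\cP)\le Ck\cdot\optfull(\cP)$ for all $k$ and $\cP$ lies between $1/2$ and $4$. We chose the base $k^2$ and the threshold $1/\sqrt k$ to keep the calculation short, and have optimized neither side. What is the value of $C$?

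\paragraph{Running time.}
Our learner is efficient for experts. For a general class, however, the sum $W_A(R)$ has $(k-1)^b$ terms after $b$ wrong bets. By Lemma~\ref{lem:bg}, an efficient learner with $O(kd)$ expected mistakes would follow from any efficiently computable weight function with $W(F)\ge k^{-O(d)}W(\emptyset)$ for all realizable $F$. Which classes have one? This is a case of the question of \cite{DH13} on the computational price of bandit feedback.

\end{document}
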